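# Tight bounds on what non-local hypermetric inequalities add to SDPs for Vertex Cover and Independent Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the standard semidefinite programming (SDP) relaxation for VERTEX COVER tightened by all hypermetric inequalities. We compare it, graph by graph, with the tightening by inequalities on $k$ vertices and with the Lasserre hierarchy.

For VERTEX COVER, the non-local inequalities add at most $n/k$ to the value. On some 9-regular graphs they add $\Omega(n/k)$, even over Lasserre level $k$. For INDEPENDENT SET and $2\le k\le n$, the worst ratio between the local and the full relaxation is $\Theta(\min\{n^{1/3},\sqrt{n/k}\})$.

Finally, if the full relaxation bounds the independence number by $h$, then Lasserre level $O(\sqrt h)$ bounds it by $8h$. The square root is optimal: for every $r$ there are graphs with hypermetric bound $O(r^2)$ and arbitrarily large level-$r$ Lasserre bound.

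## 1 Introduction

The vertex covers of a graph $G=(V,E)$ on $n$ vertices are the complements of its independent sets. Both problems are therefore relaxed by the same SDP:

$$\begin{array}{lll}\min & \sum_{i\in V}(1+\mathbf v_0\cdot \mathbf v_i)/2\\ \text{s.t.} & (\mathbf v_0-\mathbf v_i)\cdot(\mathbf v_0-\mathbf v_j)=0 & \forall ij\in E\\ & \|\mathbf v_i\|=1 & \forall i\in\{0\}\cup V.\end{array}\tag{1}$$

Kleinberg and Goemans [12] proved that its integrality gap for VERTEX COVER is $2-o(1)$. The gap persists when the distances $\|\mathbf v_i-\mathbf v_j\|^2$ must satisfy the triangle inequalities [3] or the pentagonal inequalities [11]. Georgiou, Magen and Tourlakis [6] extended this to hypermetric inequalities on $O(\sqrt{\log n/\log\log n})$ points, and later [7] to all hypermetric inequalities. A recent preprint [17] proves NP-hardness for every fixed factor below 2.

The worst-case gap thus cannot tell these relaxations apart, and two questions suggested by [6] remain. How much is lost on a given graph by using only local inequalities? And, since [6] shows that Lovász–Schrijver lift-and-project does not derive hypermetric inequalities, how much can they gain over a hierarchy?

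Let $h_k(G)$ be $n$ minus the value of (1) tightened by all hypermetric inequalities on $\mathbf v_0$ and at most $k$ other points, and let $h(G)=h_n(G)$. Let $\mathrm{las}_r(G)$ be the level-$r$ Lasserre bound on the independence number. Then $\mathrm{las}_k\le h_k$. Subtracting any of these quantities from $n$ gives the corresponding bound for VERTEX COVER.

**Theorem 1** *For every graph and every $k\ge1$, we have $h_k(G)-h(G)\le n/k$. There is an absolute $c>0$ such that, for every $k$, there are arbitrarily large 9-regular graphs with $\mathrm{las}_k(G)-h(G)\ge cn/k$.*

On regular graphs of positive degree all the VERTEX COVER values are at least $n/2$, so the worst ratio there is $1+\Theta(1/k)$. Theorem 1 also shows that the $2-o(1)$ gap of [7] follows from that of [6] as a black box.

For INDEPENDENT SET, locality costs much more.

**Theorem 2** *For $2\le k\le n$, the maximum of $h_k(G)/h(G)$ over $n$-vertex graphs is $\Theta(\min\{n^{1/3},\sqrt{n/k}\})$. The lower bound holds even if $h_k$ is tightened by all $\ell_1$ inequalities on the same sets of points.*

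Our last theorem determines the level at which the Lasserre hierarchy catches up.

**Theorem 3**

(a) *For every graph and every integer $d\ge1$, we have $h(G)\ge\frac18\min\{\mathrm{las}_{2d+2}(G),\,d^2\}$.*

(b) *For all integers $r\ge1$ and $m\ge2$, there is a graph on at most $\exp(O_r(\log^2m))$ vertices with $h(G)\le2100r^2$ and $\mathrm{las}_r(G)\ge m/3$.*

So on the class of graphs with $h\le R$, level $O(\sqrt R)$ certifies the bound $8R$. A level $r\le\sqrt{R/2100}$ certifies no bound that depends on $R$ alone. We do not claim that the number of vertices in (b) is optimal.

**Corollary 1** *Every graph satisfies $\mathrm{las}_r(G)=O(h(G))$ for $r=\lceil n^{1/3}\rceil$. In contrast, $h_k=O(h)$ holds for all $n$-vertex graphs only when $k=\Omega(n)$.*

We now compare these results with earlier work. Grigoriev [9] and Laurent [15] showed that Lasserre solutions of linear level can violate a hypermetric inequality. Theorems 1 and 3 measure how far such violations can move the objective. Braun, Pokutta and Roy [2] showed that linear programs tailored to a graph can beat the Lasserre hierarchy for INDEPENDENT SET, whereas our inequalities do not depend on the graph.

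The closest precedents for Theorem 2 are due to Alon [1], whose graphs have independence number 2 and Lovász number $\Theta(n^{1/3})$, and to Gaar and Pucher [5], who showed that local constraints on about $\sqrt n/2$ vertices do not improve the Lovász number of Paley graphs. Our lower bound combines Alon's graphs, the local distributions of [5], and a clique–vertex inequality studied in [18].

The upper bounds in Theorems 1 and 2 create slack by adding orthogonal noise, as the solution in [6] does. Theorem 3(a) uses a Chebyshev multiplier, in the spirit of [13, 16]. The construction for Theorem 3(b) uses points and lines in $\mathbb F_q^3$, and its factor $r^2$ comes from Bernstein's inequality.

## 2 Preliminaries

Put $\mathbf u_i=(\mathbf v_0-\mathbf v_i)/2$, $X_{ij}=\mathbf u_i\cdot\mathbf u_j$ and $x_i=X_{ii}=\mathbf u_i\cdot\mathbf v_0$. A *solution* of (1) is then a matrix $X$ with diagonal $x$ that vanishes on edges and satisfies $X\succeq xx^t$. Its *value* is $\sum_ix_i$.

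**Hypermetric inequalities.** These are the inequalities $\sum_{i<j}b_ib_j\|\mathbf v_i-\mathbf v_j\|^2\le0$ for integers $b_0,\dots,b_n$ summing to 1. Eliminating $b_0$ gives $b^tXb\ge b\cdot x$ for $b\in\mathbb Z^V$, or equivalently

$$\sum_{i\ne j}b_ib_jX_{ij}+\sum_ib_i(b_i-1)X_{ii}\ge0.\tag{2}$$

A solution is *$k$-local* if it satisfies (2) whenever $b$ has at most $k$ nonzero entries. For $k\ge2$ this implies $X_{ij}\ge0$. We will use that $|b_i|\le b_i(b_i-1)$ for integers $b_i\ne1$.

**Thinning.** Given $p\in[0,1]^V$, keep each vertex $i$ independently with probability $p_i$, set the other rows and columns of $X$ to zero, and take the expectation. This preserves $k$-locality. The result has $x_i'=p_ix_i$ and

$$X'=\operatorname{diag}(p)\,X\operatorname{diag}(p)+\operatorname{diag}\big(p_i(1-p_i)x_i\big).\tag{3}$$

**The Lasserre hierarchy.** Take variables with $\xi_i^2=\xi_i$, and write $\xi_I=\prod_{i\in I}\xi_i$. A *level-$r$ solution* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2r$ such that

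- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le r$;
- $\tilde{\mathbb E}\xi_I=0$ whenever $I$ is not independent.

The maximum of $\tilde{\mathbb E}\sum_i\xi_i$ is $\mathrm{las}_r(G)$.

Every nonnegative function of $r$ Boolean variables is the square of a polynomial of degree at most $r$. Applying this to $L(L-1)$, where $L=\sum b_i\xi_i$, gives $\mathrm{las}_r\le h_r$. Level $r+O(1)$ refines $r$ rounds of $LS_+$ [14], so our Lasserre lower bounds also apply to the hierarchy considered in [6].

## 3 Local vs. global hypermetric inequalities

**Proof:** [of Theorem 1] Let $X$ be $k$-local and put $\delta=1/(2k)$. Thin with $p_i=1-\delta/x_i$ if $x_i\ge2\delta$, and with $p_i=0$ otherwise. The value drops by at most $2\delta n=n/k$.

It suffices to check (2) for $b$ supported on the vertices with $p_i>0$, and having more than $k$ nonzero entries. On these vertices $p_i(1-p_i)x_i\ge\delta/2$. Hence (3) gives
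$$b^tX'b\ge(b\cdot x')^2+k\delta/2=(b\cdot x')^2+\tfrac14\ge b\cdot x'.$$

For the lower bound we use the conflict graph [4] of a Tseitin system. That integer rounding helps to refute such systems is known from [10].

Let $\Gamma$ be a 3-regular graph on $N$ nodes with $|\partial U|\ge\phi\min\{|U|,N-|U|\}$ for all node sets $U$. Here $\phi>0$ is absolute and $24k/\phi<N=O(k)$. Fix a node $v^*$. The vertices of $G$ are the pairs $(v,a)$, where $a\in\{0,1\}^{\partial v}$ has odd weight if $v=v^*$ and even weight otherwise. Two vertices are adjacent if they disagree on an edge of $\Gamma$. Thus $G$ is 9-regular and has $4N$ vertices.

*The Lasserre value is at least $N$.* This is the argument of Grigoriev [8] and Schoenebeck [19]. For a set $F$ of at most $6k$ edges of $\Gamma$, let $\chi_F=\prod_{e\in F}(-1)^{a_e}$. Put $\tilde{\mathbb E}\chi_F=(-1)^{|U\cap\{v^*\}|}$ if $F=\partial U$ with $|U|<N/4$. Put $\tilde{\mathbb E}\chi_F=0$ if $F$ is not a cut. By expansion, these cases are exhaustive.

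Call two sets of at most $3k$ edges equivalent if their symmetric difference is a cut. The symmetric difference of two node sets smaller than $N/4$ is smaller than $N/2$, so the signs multiply consistently within each class. The matrix $(\tilde{\mathbb E}\chi_F\chi_{F'})$ therefore consists of rank-one positive semidefinite blocks.

Substitute for $\xi_{(v,a)}$ the cubic indicator of the assignment $a$. This gives a level-$k$ solution with $\sum_a\tilde{\mathbb E}\xi_{(v,a)}=1$ for every $v$.

*The hypermetric value is at most $N-1/7$.* Take a solution satisfying all of (2). Put $\mathbf d_v=\mathbf v_0-\sum_a\mathbf u_{(v,a)}$, so that the value is $N-\sum_v\|\mathbf d_v\|^2$. For an edge $e=vw$ of $\Gamma$ and $j\in\{0,1\}$, put
$$\mathbf r_e^j=\sum_{a:\,a_e=j}\mathbf u_{(v,a)}-\sum_{a:\,a_e=j}\mathbf u_{(w,a)}.$$
The edge constraints give $\mathbf r_e^0\perp\mathbf r_e^1$, and $\mathbf r_e^0+\mathbf r_e^1=\mathbf d_w-\mathbf d_v$. So $\|\mathbf r_e^1\|^2\le2\|\mathbf d_v\|^2+2\|\mathbf d_w\|^2$.

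For any signs $\sigma_e$, the parity conditions show that
$$\mathbf d_{v^*}+\sum_e\sigma_e\mathbf r_e^1=\mathbf v_0-2\sum_ib_i\mathbf u_i$$
for some integer vector $b$. The squared norm of this vector is $1+4(b^tXb-b\cdot x)\ge1$. Averaging over the signs gives
$$1\le\|\mathbf d_{v^*}\|^2+\sum_e\|\mathbf r_e^1\|^2\le7\sum_v\|\mathbf d_v\|^2.$$

Finally, take disjoint copies of $G$. The product of the Lasserre solutions is a Lasserre solution, and a hypermetric solution restricts to each copy. So we gain $1/7$ for every $4N=O(k)$ vertices. □

The upper bound in Theorem 2 rests on the following lemma.

**Lemma 1** *If $k\ge2$ and $G$ has a $k$-local solution of value $\theta>0$, then*
$$\frac{\theta}{h(G)}\le\min\Big\{2+8\sqrt{2n/\theta},\ \ 4+\frac{16n}{\theta k}\Big\}.$$

**Proof:** Put $\eta=\theta/(2n)$ and discard the vertices with $x_i<\eta$. The remaining value is at least $\theta/2$. For an integer vector $b$ on the remaining vertices, let
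$$Q=b\cdot x-b^tXb,\qquad W=\sum_ib_i(b_i-1)x_i\ge0.$$
By (3), thinning with a constant $p$ replaces $Q$ by $p\,(pQ-(1-p)W)$. So if $Q\le\lambda W$ for all $b$, then $p=1/(1+\lambda)$ gives $\theta/h\le2(1+\lambda)$. We show that both $\lambda=4/\sqrt\eta$ and $\lambda=1+4/(\eta k)$ have this property.

Assume $Q>0$ and put $\mathbf w=\sum b_i\mathbf u_i$. Then $\|\mathbf w\|^2<b\cdot x\le\|\mathbf w\|$. Hence $b\cdot x\le\|\mathbf w\|<1$ and $Q\le1/4$.

For the first bound, let $P=\{i:b_i=1\}$ and $B=\|\sum_{i\notin P}b_i\mathbf u_i\|$. We have $B\le\sum_{i\notin P}|b_i|\sqrt{x_i}\le W/\sqrt\eta$. Since $X$ has nonnegative entries,
$$\sum_{i\in P}x_i\le\Big\|\sum_{i\in P}\mathbf u_i\Big\|^2\le(\|\mathbf w\|+B)^2.$$
Also $b\cdot x\le W+\sum_{i\in P}x_i$, so $Q\le W+2B+B^2$. Together with $Q\le1/4$, this gives $Q\le W+3B\le4W/\sqrt\eta$.

For the second bound we may assume $W<1$. The size $s$ of the support of $b$ then satisfies $k<s\le(W+b\cdot x)/\eta\le2/\eta$. Averaging (2) over the restrictions of $b$ to $k$-subsets of its support yields
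$$Q\le-\sum_{i\ne j}b_ib_jX_{ij}\le\frac{s-1}{k-1}\,W\le\frac{4W}{\eta k}.\qquad\square$$

**Proof:** [of Theorem 2] Let $\theta=h_k(G)$ and $\rho=\min\{n^{1/3},\sqrt{n/k}\}$. If $\theta\le\rho$, the upper bound follows from $h\ge1$. Otherwise one of the two bounds in Lemma 1 is $O(\rho)$.

For the lower bound we may assume that $\rho$ is large, and in particular that $k\le n/4$. For $N=2^{3j}$ with $j>1$ and $3\nmid j$, Alon [1] constructs a regular triangle-free graph on $N$ vertices with degree $\Theta(N^{2/3})$ and least eigenvalue $-O(N^{1/3})$.

Choose such an $N$ in $[\rho^3/64,\rho^3]$, and replace each vertex by $\lfloor n/N\rfloor$ nonadjacent twins. The resulting graph $H$ is triangle-free and has $n'\ge n/2$ vertices. Its degree is $\Delta=\Theta(n/\rho)$, and its adjacency matrix $A$ has least eigenvalue $-O(n/\rho^2)$. Let $G$ be the complement of $H$ after adding $n-n'$ isolated vertices to $H$.

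Put $\lambda=\max\{k,|\lambda_{\min}(A)|\}=O(n/\rho^2)$ and $a=(1+\Delta/\lambda)/n'$. Let $X=a(I+A/\lambda)$, extended by zeros. It is positive semidefinite and its nonzero rows sum to $a^2n'$, so $X\succeq xx^t$. Its value is $1+\Delta/\lambda=\Omega(\rho)$.

Let $S$ be a set of at most $k$ of the $n'$ vertices. Give probability $a/\lambda$ to each edge of $H[S]$, probability $a(1-\deg_{H[S]}(i)/\lambda)$ to each singleton $\{i\}\subseteq S$, and the rest to $\emptyset$. This is possible because $ka\le(k+\Delta)/n'\le1$. The second moments of this distribution agree with $X$ on $S$. So all $\ell_1$ inequalities hold on $S\cup\{0\}$.

On the other hand, for each vertex $j$, its neighborhood $P$ in $H$ is a clique of $G$. In any solution, inequality (2) for $b=\mathbf 1_P-\mathbf e_j$ therefore reads $\sum_{i\in P}X_{ij}\le x_j$. Summing over $j$ gives $(\sum x_i)^2\le\sum_{i,j}X_{ij}\le2\sum x_i$. Hence $h(G)\le2$. □

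## 4 Hypermetric inequalities vs. Lasserre lift-and-project

We reweight a Lasserre solution towards large independent sets. The result satisfies every hypermetric inequality once its diagonal is increased.

**Proof:** [of Theorem 3(a)] Let $\tilde{\mathbb E}$ be a level-$(2d+2)$ solution of value $\theta$. We may assume $\theta>1$. Fix $b\in\mathbb Z^V$ and put
$$M=\sum_i\xi_i,\qquad U=\sum_{b_i=1}\xi_i,\qquad L'=\sum_{b_i\ne1}b_i\xi_i,\qquad L=U+L',\qquad\tau=U/M.$$

Let $f$ be a polynomial of degree at most $e$ that is nonnegative on $[0,1]$. Factoring $f$ over the reals writes $M^ef(\tau)$ as a product of sums of squares and of nonnegative combinations of $U$ and $M-U$. Both $U$ and $M-U$ are sums of variables, and $\xi_I=\xi_I^2$. Hence
$$\tilde{\mathbb E}\big[\xi_IM^ef(\tau)\big]\ge0\qquad\text{whenever }|I|+e\le2d+2.\tag{4}$$

Define the polynomial $g$ of degree $d-1$ by $g(\sin^2\varphi)=\sin^2(d\varphi)/(d\sin\varphi)^2$. Then $g(0)=1$, and on $[0,1]$ we have $0\le g\le1$ and $\tau g(\tau)\le1/d^2$. Write $g=g(\tau)$ and $A=(U-1)(1-g)$. Expanding both sides verifies the identity
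$$L(L-1)=U(U-1)\Big[1-(1-g)^2+\frac{(1-g)^2}{\tau M}\Big]+(A+L')^2+(1-2g+2M\tau g)L'.$$

Multiply by $M^{2d}$, which clears all denominators, and apply $\tilde{\mathbb E}$. The first term is nonnegative by (4), because $U(U-1)$ is a sum of monomials $\xi_i\xi_j$ and $(1-g)^2/\tau$ is a polynomial in $\tau$. The second term is the square of a polynomial of degree at most $d+1$. By (4) again, the third term is at least
$$-\sum_{b_i\ne1}|b_i|\;\tilde{\mathbb E}\big[\xi_iM^{2d}(1+2M/d^2)\big].$$
Since $|b_i|\le b_i(b_i-1)$ in this sum, the matrix
$$Y_{ij}=\tilde{\mathbb E}[\xi_i\xi_jM^{2d}]\quad(i\ne j),\qquad Y_{ii}=2\,\tilde{\mathbb E}\big[\xi_iM^{2d}(1+M/d^2)\big]$$
satisfies (2) for every $b$. Its entries are nonnegative and vanish on edges. It remains to normalize it.

Let $m_j=\tilde{\mathbb E}M^j$. For real $c$ and $1\le j\le2d+1$ we have $\tilde{\mathbb E}[M^{j-1}(M-c)^2]\ge0$, and so $m_j^2\le m_{j-1}m_{j+1}$. Hence these moments are positive and $\rho=m_{2d+2}/m_{2d+1}\ge\theta$. Moreover,
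$$\sum_{i\ne j}Y_{ij}=2\beta\sum_iY_{ii},\qquad\text{where }\beta=\frac{\rho-1}{4+4\rho/d^2}>0.$$

As long as some vertex has $\sum_{j\ne i}Y_{ij}<\beta Y_{ii}$, set its row and column to zero. Each step strictly increases $\sum_{i\ne j}Y_{ij}-2\beta\sum_iY_{ii}$, so the final matrix is nonzero. Then raise the diagonal until $\sum_{j\ne i}Y_{ij}=\beta Y_{ii}$ for every $i$, and scale to trace $1+\beta$. All these operations preserve (2).

Call the result $X$. Applying (2) to large multiples of $b$ shows that $X\succeq0$. We have $X\mathbf 1=(1+\beta)x$ and $\mathbf 1^tX\mathbf 1=(1+\beta)^2$, so Cauchy–Schwarz gives $X\succeq xx^t$. Therefore
$$h(G)\ge1+\beta\ge\frac{\rho}{4+4\rho/d^2}\ge\frac18\min\{\theta,d^2\}.\qquad\square$$

**Proof:** [of Corollary 1] Let $\theta=\mathrm{las}_r(G)$. We may assume $r\ge4$. If $\theta\le r^2$, apply Theorem 3(a) with $d=\lfloor r/2\rfloor-1$. Otherwise Lemma 1 with $k=r$ gives $\theta/h\le20$. The second statement follows from Theorem 2. □

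## 5 Construction and proof of the matching lower bound

This section proves Theorem 3(b). We start with the idea.

The vertices will carry $\{0,\pm1\}$-vectors with few $-1$ entries, and nonadjacent vertices will have negative inner product. One hypermetric inequality per coordinate then bounds $h$. The Lasserre solution has to imitate $m$ such vectors.

Entries that are independently $1$ with probability $s$ and $-1$ with probability $t$ have expected product $(s-t)^2\ge0$. We make this negative by subtracting the coefficient of $s^2$, and then restore positivity on low-degree squares. Part of this repair uses $O(r^2)$ entries equal to $-1$. The rest uses random lines, which have no such entries and rarely meet.

Fix $r$ and $m$, put $D=2r$, and let $q\ge m$ be a prime. Let $\Sigma$ consist of a blank symbol $\bot$, the points of $\mathbb F_q^3$, and its affine lines. Define $z(\sigma)\in\mathbb Z^{\mathbb F_q^3}$ by
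$$z(\bot)=0,\qquad z(p)=-\mathbf e_p,\qquad z(\ell)=\mathbf 1_\ell.$$

For $s,t\in[0,\frac14]$ we define two distributions on $\Sigma^m$.

- Under $\mu_{s,t}$, choose a uniform point $p$. Each coordinate is then independently a uniform line through $p$ with probability $s$, the point $p$ with probability $t$, and blank otherwise.
- Under $\nu_s$, each coordinate is independently a uniform line with probability $s$, and blank otherwise.

Let $\bar\mu$ and $\bar\nu$ be their averages over uniform $s,t\in[0,\frac14]$. Let $\kappa(\Phi)$ be the coefficient of $s^2$ in the expectation $\mu_{s,0}(\Phi)$.

**Lemma 2** *There are finitely many $t_j\in(0,\frac14]$ and $\lambda_j\ge0$, depending only on $D$, such that $\sum_j\lambda_jt_j\le64D^2$ and*
$$g(0)^2\le\sum_j\lambda_j(t_j/2)^2g(t_j)^2$$
*for every polynomial $g$ of degree less than $D$.*

**Proof:** Bernstein's inequality says that a polynomial $P$ of degree $e$ has $|P'(0)|\le2e\max_{|s|\le1/2}|P(s)|$. Taking $P(s)=sg(s^2)$ gives $|g(0)|\le4D\max_{0\le t\le1/4}\sqrt t\,|g(t)|$.

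By finite-dimensional duality, there are $t_j>0$ and $c_j$ with $\sum|c_j|\le4D$ such that $g(0)=\sum_jc_j\sqrt{t_j}\,g(t_j)$ for all such $g$. Put $\lambda_j=16D|c_j|/t_j$ and apply Cauchy–Schwarz. □

By equivalence of norms, there is a constant $B=B(D)$ with the following property. If $g(s,t)$ has degree at most $D$, then the square of each of its coefficients is at most $B$ times the mean of $(s/2)g^2$ over $[0,\frac14]^2$. Put $K=2B(B+1)$ and define the signed measure
$$\Lambda=\sum_j\lambda_j\mu_{t_j,t_j}+\bar\mu+K\bar\nu-\kappa.$$
Its total mass $Z=\sum_j\lambda_j+1+K$ depends only on $r$. Let $\mathcal J$ be the span of the functions on $\Sigma^m$ that depend on at most $D$ coordinates.

**Lemma 3** *$\Lambda(F^2)\ge0$ for every $F\in\mathcal J$.*

**Proof:** Write $F=\sum_{|S|\le D}f_S$, where $f_S$ depends only on the coordinates in $S$ and vanishes if any of them is blank. Let $\mathbb E$ average over a uniform point $p$ and independent uniform lines $\ell_1,\dots,\ell_m$ through $p$. Inside $\mathbb E$, we evaluate $f_S$ at these lines. Put
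$$k_\emptyset=\sum_{a<b}\mathbb E[f_{ab}\mid p],\qquad k_a=\sum_{b\ne a}\mathbb E[f_{ab}\mid p,\ell_a].$$
Collecting the products $f_Sf_{S'}$ with $|S\cup S'|=2$ gives
$$\kappa(F^2)=\sum_{a\ne b}\mathbb Ef_af_b+2\,\mathbb E\Big[f_\emptyset k_\emptyset+\sum_af_ak_a\Big]+\sum_{a<b}\mathbb Ef_{ab}^2.\tag{5}$$

We first bound $\mu_{s,t}(F^2)$ from below. Condition on $p$, and let $E_a$ average over coordinate $a$. The Efron–Stein components $\prod_{a\in S}(I-E_a)\prod_{a\notin S}E_aF$ are orthogonal and sum to $F$. The component for $S$ equals $\prod_{a\in S}(I-E_a)G_S$, where
$$G_S=\sum_{S'\supseteq S}\ \prod_{a\in S'\setminus S}E_a\,f_{S'}.$$

A function $\psi$ of one coordinate that vanishes at $\bot$ satisfies $(E_a\psi)^2\le(s+t)E_a\psi^2\le\frac12E_a\psi^2$. Applying this in each coordinate of $S$ shows that the component has squared norm at least $2^{-|S|}\|G_S\|^2$.

Let $g_S(s,t)$ be the value of $G_S$ at $(\ell_a)_{a\in S}$. It is a polynomial of degree at most $D-|S|$. Keeping only the event that all coordinates in $S$ are lines, we obtain
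$$\mu_{s,t}(F^2)\ge\mathbb E\Big[g_\emptyset^2+\frac s2\sum_ag_a^2+\Big(\frac s2\Big)^2\sum_{a<b}g_{ab}^2\Big].\tag{6}$$

We now bound the three terms of (5), starting with the last. Since $f_{ab}=g_{ab}(0,0)$, Lemma 2 and (6) give
$$\sum_{a<b}\mathbb Ef_{ab}^2\le\sum_j\lambda_j\mu_{t_j,t_j}(F^2).$$

Next, $k_\emptyset$ is the coefficient of $s^2$ in $g_\emptyset$, and $k_a$ is the coefficient of $s$ in $g_a$. So (6) gives $\mathbb E[k_\emptyset^2+\sum_ak_a^2]\le B\bar\mu(F^2)$. Using $2fk\le Bf^2+k^2/B$, the middle term of (5) is at most
$$\bar\mu(F^2)+Bf_\emptyset^2+B\sum_a\mathbb Ef_a^2.$$

For the first term, consider the walk from a point to a random line through it, and then to a random point of that line. It stays put with probability $1/q$, and is otherwise uniform on the other points. Its nontrivial eigenvalues are thus at most $1/q$. Hence $\operatorname{Var}_p\mathbb E[\psi(\ell)\mid p]\le\mathbb E\psi^2/q$ for every function $\psi$ on lines. Taking $\psi(\ell)=\sum_af_a(\ell)$ gives
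$$\sum_{a\ne b}\mathbb Ef_af_b\le\mathbb E\Big(\sum_a\mathbb E[f_a\mid p]\Big)^2\le\Big(\sum_a\mathbb Ef_a\Big)^2+\frac mq\sum_a\mathbb Ef_a^2.$$

As $q\ge m$, it remains to show that
$$Bf_\emptyset^2+(B+1)\sum_a\mathbb Ef_a^2+\Big(\sum_a\mathbb Ef_a\Big)^2\le K\bar\nu(F^2).$$
The proof of (6) applies equally to $\nu_s$. There $f_\emptyset$ and $\sum_a\mathbb Ef_a$ are coefficients of $g_\emptyset$, and $f_a$ is the constant term of $g_a$. So each of $f_\emptyset^2$, $\sum_a\mathbb Ef_a^2$ and $(\sum_a\mathbb Ef_a)^2$ is at most $B\bar\nu(F^2)$. The choice of $K$ completes the proof. □

In particular, the marginals of $\Lambda/Z$ on at most $D$ coordinates are probability distributions.

Assume from now on that $q\ge4K$, and put $\gamma=1/(4Z)$. For two distinct coordinates, let $\omega=\min\{1,z(\sigma_a)\cdot z(\sigma_b)\}\in[-1,1]$. We have $\mu_{s,t}(\omega)=(s-t)^2$, and hence $\kappa(\omega)=1$. Two independent uniform lines meet with probability at most $1/q$. So $\Lambda(\omega)\le\frac1{16}+\frac Kq-1\le-\frac12$. Under $\Lambda/Z$ we therefore have:

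1. The mean of $\omega$ is at most $-2\gamma$.
2. A given coordinate is a point with probability $(\sum_j\lambda_jt_j+\frac18)/Z\le260D^2\gamma$.
3. Two given coordinates are the same line with probability at most $q^{-2}$, since $\kappa$ is nonnegative on this event. Outside this event, $\omega=z(\sigma_a)\cdot z(\sigma_b)$.

**The graph.** Let $T$ be an integer to be chosen. For a word $w\in\Sigma^T$, let $z(w)$ be the concatenation of the vectors of its symbols. The vertices of $G$ are the pairs $(a,w)\in[m]\times\Sigma^T$ such that $w$ contains at most $261D^2\gamma T$ points. Distinct vertices $(a,w)$ and $(a',w')$ are *nonadjacent* exactly when
$$a\ne a'\quad\text{and}\quad z(w)\cdot z(w')\le-\gamma T.$$

**Proof:** [of Theorem 3(b)] Write $z_i$ for the vector of vertex $i$. Each coordinate of these vectors defines an integer vector $b\in\mathbb Z^V$. Summing (2) over all coordinates gives
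$$\sum_{i\ne j}(z_i\cdot z_j)X_{ij}+522D^2\gamma T\sum_ix_i\ge0.$$
The entries $X_{ij}$ are nonnegative and vanish on edges, so $\sum_{i\ne j}X_{ij}\le522D^2\sum_ix_i$. Since $(\sum x_i)^2\le\sum_{i,j}X_{ij}$, we get $h(G)\le1+522D^2\le2100r^2$.

For the Lasserre solution, regard $(\Lambda/Z)^{\otimes T}$ as a signed measure on $m$-tuples of words $(w_1,\dots,w_m)$. For every $(a,w)\in[m]\times\Sigma^T$, let $\xi_{(a,w)}$ be the indicator of $w_a=w$. Call the resulting functional $\tilde{\mathbb E}_0$.

A function of at most $D$ words lies in $\mathcal J^{\otimes T}$, and tensor powers of positive semidefinite forms are positive semidefinite. So Lemma 3 gives $\tilde{\mathbb E}_0f^2\ge0$ whenever $\deg f\le2r$. In particular, $y_I=\tilde{\mathbb E}_0\xi_I\ge0$ for $|I|\le2r$.

Call $I$ *good* if it is an independent set of vertices of $G$, and *bad* otherwise. Put $\eta=e^{-\gamma^2T/2}+Tq^{-2}$. By facts 1–3 and Hoeffding's inequality, a given word has too many points with probability at most $\eta$. Likewise, two given words have inner product above $-\gamma T$ with probability at most $\eta$. Sets containing two words with the same index have $y_I=0$. Hence
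$$\epsilon:=\sum_{I\text{ bad},\ |I|\le2r}y_I\le4r^2(m+1)^{2r}\eta.$$
Choose $T=O_r(\log m)$ and a prime $q=m^{O_r(1)}$ so that the right side is at most $256^{-r}$. Then $G$ has at most $m|\Sigma|^T=\exp(O_r(\log^2m))$ vertices.

We remove the remaining error by mixing in integral solutions, an idea related to the robustness arguments of [20]. Let $\tilde{\mathbb E}_1\xi_I=y_I$ for good $I$, and $\tilde{\mathbb E}_1\xi_I=0$ for bad $I$. Write $f(J)$ for the value of $f$ at the indicator vector of $J$, and define
$$\tilde{\mathbb E}_2f=\tilde{\mathbb E}_1f+64^r\sum_{I\text{ bad},\ |I|\le2r}y_I\sum_{J\subseteq I\text{ good}}f(J).$$

This functional vanishes on bad monomials, and supersets of bad sets are bad. So it suffices to check positivity for $f=\sum c_J\xi_J$, with the sum over good sets of size at most $r$. For such $f$,
$$\tilde{\mathbb E}_1f^2\ge\tilde{\mathbb E}_0f^2-\sum_{I\text{ bad},\ |I|\le2r}y_I\Big(\sum_{J\subseteq I}|c_J|\Big)^2.$$
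Möbius inversion gives $|c_J|\le\sum_{J'\subseteq J}|f(J')|$, and $I$ has at most $4^r$ subsets. By Cauchy–Schwarz,
$$\Big(\sum_{J\subseteq I}|c_J|\Big)^2\le64^r\sum_{J\subseteq I\text{ good}}f(J)^2.$$
Thus $\tilde{\mathbb E}_2f^2\ge0$.

Finally, $1\le\tilde{\mathbb E}_21\le1+256^r\epsilon\le2$, and $\tilde{\mathbb E}_2\sum_{i\in V}\xi_i\ge m(1-\eta)$. Dividing by $\tilde{\mathbb E}_21$ gives a level-$r$ solution of value at least $m/3$. □
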